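\documentclass[reqno,12pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[english]{babel}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A critical exponent in the Littlewood--Offord problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
G\"otze and Zaitsev bounded the concentration function of a weighted sum of
independent copies of a random variable $X$ by that of a power $H^\lambda$ of
an infinitely divisible distribution built from the weights. We find the
largest $\lambda$ for which such a bound holds for all weights. We assume that
$X$ is non-degenerate and has finitely many values or, more generally, lies in
a finitely generated subgroup of $\mathbf R$ and has coordinates with a finite
logarithmic moment. The bound then holds if and only if the modulus of the
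characteristic function of $X$ is majorized by a symmetric compound Poisson
characteristic function with L\'evy measure of mass $\lambda/2$. Otherwise we
construct weights for which it fails by a factor exponential in their number.
The known exponent is best possible exactly when the atoms of $X$ are affinely
independent over the rationals. For $X$ uniform on $\{-1,0,1\}$ the best
exponent is $\frac13+\frac34\log3$, while the known one is~$\frac23$.
\end{abstract}

\maketitle

This note determines how far one can raise the exponent in the bound of
G\"otze and Zaitsev \cite{GZ22}, which reduces the Littlewood--Offord problem
to a problem about infinitely divisible distributions. We find the exact limit
for summands with finitely many values, and for a wider class of discrete
summands described below. The main part of the work is a construction of
weights which violate the bound as soon as this limit is exceeded.

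For a distribution $F$ on $\mathbf R^d$ and $\tau\ge0$, the concentration
function $Q(F,\tau)$ is the supremum of the $F$-measures of closed Euclidean
balls of diameter~$\tau$. In particular, $Q(F,0)=\sup_xF\{x\}$. Let
$X,X_1,X_2,\ldots$ be independent real random variables with a common
distribution. Given weights $a=(a_1,\ldots,a_n)$, $a_k\in\mathbf R^d$, we
write $F_a$ for the distribution of $S_a=\sum_{k=1}^nX_ka_k$. The estimation
of $Q(F_a,\tau)$ goes back to Littlewood and Offord \cite{LO} and Erd\H os
\cite{E45}; see Nguyen and Vu \cite{NV} for a survey. Since the work of
Hal\'asz \cite{Hal}, a standard first step has been to replace $X$ by a more
convenient variable whose characteristic function is larger. Lazy signs are
used in this way by Kahn, Koml\'os and Szemer\'edi \cite{KKS} and by Tao and
Vu \cite{TV}; see also Bourgain, Vu and Wood \cite{BVW}. Infinitely divisible
variables are used in \cite{EZ14}, \cite{EGZ17}, \cite{Z15}, \cite{GZ22} and
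\cite{GZ23}.

We need the following notation. The characteristic function of $X$ is denoted
by~$f$, and that of a distribution $F$ by $\widehat F$. We put
$$
\widetilde X=X_1-X_2,\qquad G=\mathcal L(\widetilde X),\qquad
p=\mathbf P(\widetilde X\ne0).
$$
The unit mass at $y$ is $E_y$, the scalar product is
$\langle\,\cdot\,,\cdot\,\rangle$, and $|x|=\max_j|x_j|$. The relation
$A\ll_dB$ stands for $A\le c(d)B$, with no subscript if the constant is
absolute, and $\asymp$ denotes a two-sided bound. Logarithms are natural, and
$\log0=-\infty$. The first inequality in the next lemma is due to Ess\'een
\cite{Ess}. For the second, see \cite[Chapter~II, Lemma~1.5]{AZ} when $d=1$
and \cite{Z87} in general.

\begin{lemma}\label{l1}
For every distribution $F$ on $\mathbf R^d$ and every $\tau>0$,
$$
Q(F,\tau)\ll_d\tau^d\int_{|t|\le1/\tau}|\widehat F(t)|\,dt .
$$
If $\widehat F\ge0$, then also\/
$\tau^d\int_{|t|\le1/\tau}\widehat F(t)\,dt\ll_dQ(F,\tau)$.
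\end{lemma}

For $\lambda>0$, let $H^\lambda$ be the infinitely divisible distribution,
depending on $a$, with
$$
\widehat H^\lambda(t)=\exp\Big(-\frac\lambda2\sum_{k=1}^n
\big(1-\cos\langle t,a_k\rangle\big)\Big).
$$
Theorem~1 of \cite{GZ22} states that if $W$ is a probability measure and
$\lambda W\le G$, then
\begin{equation}\label{gz}
Q(F_a,\tau)\ll_d\int Q(H^\lambda,\tau|z|^{-1})\,W\{dz\},\qquad\tau>0.
\end{equation}
An atom of $W$ at zero contributes a constant to the right-hand side, so we
consider only measures $W$ on $\mathbf R\setminus\{0\}$. The largest available
exponent is then $\lambda=p$. It is also the exponent in the bound
$Q(F_a,0)\ll_dQ(H^p,0)$ of Zaitsev \cite{Z15}. Since $Q(H^\lambda,\tau)$ is
non-increasing in $\lambda$, one would like to take $\lambda$ as large as
possible.

We say that $X$ satisfies \emph{condition} (A) if
\begin{itemize}
\item $X$ is discrete and non-degenerate, and the additive group
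$L\subset\mathbf R$ generated by the differences of its atoms is finitely
generated;
\item $\mathbf E\log(1+|\xi|)<\infty$, where $\xi$ is the vector of
coordinates of $X-x_0$ in a basis of $L$, and $x_0$ is an atom of $X$.
\end{itemize}
This covers all non-degenerate $X$ with finitely many values, and all
non-degenerate integer-valued $X$ with $\mathbf E\log(1+|X|)<\infty$. For such
$X$, let $\lambda^*$ be the supremum of those $\lambda$ for which some
probability measure $W$ on $L\setminus\{0\}$ satisfies
\begin{equation}\label{adm}
|f(t)|\le\exp\Big(-\frac\lambda2\int(1-\cos tz)\,W\{dz\}\Big)
\quad\text{for all }t\in\mathbf R.
\end{equation}
After taking logarithms the constraints are linear in the measure
$V=\lambda W$. Thus $\lambda^*$ is the value of a linear program in which the
weights do not appear. Our main result is that $\lambda^*$ is the critical
exponent in \eqref{gz}.

\begin{theorem}\label{t1}
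Let $X$ satisfy condition {\rm(A)}. Then $p\le\lambda^*<\infty$, and the
supremum defining $\lambda^*$ is attained at some measure $W^*$.

{\rm(i)} If $0<\lambda\le\lambda^*$, then, for all $d$, $n$ and $a$,
inequality \eqref{gz} holds with $W=W^*$, and
$$
Q(F_a,0)\le Q(H^\lambda,0).
$$

{\rm(ii)} If $\lambda>\lambda^*$, then there is $\delta>0$ with the following
property. For every $\tau\ge0$, every probability measure $W$ on
$\mathbf R\setminus\{0\}$ and infinitely many $n$, there are real weights
$a_1,\ldots,a_n$ such that
$$
Q(F_a,0)\ge e^{\delta n}\int Q(H^\lambda,\tau|z|^{-1})\,W\{dz\}.
$$
If $X$ is integer-valued, these weights may be taken to be integers.
\end{theorem}

So the exponent cannot be raised above $\lambda^*$ by changing $W$, by
enlarging the radius, or by allowing a constant which depends on $X$ and grows
subexponentially in~$n$.

The theorem is a case of a general statement about replacing one coefficient
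distribution by another. Let $Y,Y_1,Y_2,\ldots$ be independent real random
variables with a common characteristic function $g$, and let
$U_a=\mathcal L\big(\sum_{k=1}^nY_ka_k\big)$. As Lifshits observed (see
\cite{Z15}), $U_a=H^\lambda$ when
\begin{equation}\label{poi}
g(t)=\exp\big(-\tfrac\lambda2(1-\cos t)\big).
\end{equation}
For general $g$, the analogue of \eqref{adm} is
\begin{equation}\label{dom}
\log|f(t)|\le\int\log|g(tz)|\,W\{dz\}\quad\text{for all }t\in\mathbf R.
\end{equation}
The argument of \cite{GZ22} shows that this condition is sufficient for a
comparison. We record it for completeness.

\begin{lemma}\label{l2}
Let $X$ be arbitrary, let $g\ge0$, and let \eqref{dom} hold for a probability
measure $W$ on $\mathbf R\setminus\{0\}$. Then, for all $d$, $n$, $a$ and
$\tau>0$,
$$
Q(F_a,\tau)\ll_d\int Q(U_a,\tau|z|^{-1})\,W\{dz\},\qquad
Q(F_a,0)\le U_a\{0\}.
$$
\end{lemma}

Indeed, by \eqref{dom} and Jensen's inequality,
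$$
|\widehat F_a(t)|\le\exp\Big(\int\log\widehat U_a(zt)\,W\{dz\}\Big)
\le\int\widehat U_a(zt)\,W\{dz\}.
$$
Integration over $|t|\le1/\tau$ and Lemma~\ref{l1} give the first assertion.
The second follows by dominated convergence from the inversion formula
\begin{equation}\label{inv}
F\{x\}=\lim_{T\to\infty}(2T)^{-d}\int_{|t|\le T}
e^{-i\langle t,x\rangle}\widehat F(t)\,dt.
\end{equation}
The new point is that \eqref{dom} is also necessary.

\begin{theorem}\label{t2}
Let $X$ satisfy condition {\rm(A)}. Let $Y$ be integer-valued, and let the
differences of its atoms generate $\mathbf Z$. Suppose that no probability
measure $W$ on $L\setminus\{0\}$ satisfies \eqref{dom}. Then there is
$\delta>0$ such that, for infinitely many $n$, some real weights
$a_1,\ldots,a_n$ satisfy
$$
Q(F_a,0)\ge e^{\delta n}\,Q(U_a,0).
$$
If $X$ is integer-valued, these weights may be taken to be integers.
\end{theorem}

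Thus, for such $X$ and $Y$ with $g\ge0$, every inequality
$Q(F_a,0)\le C\,Q(U_a,0)$ that is valid for all weights follows from a
pointwise bound for $f$ and one application of Jensen's inequality. This
includes comparison with lazy signs, where $g(t)=1-\mu+\mu\cos t$ and
$0<\mu\le1/2$.

Both theorems are proved at the end of the paper. We first use them to decide
when the exponent of \cite{GZ22} and \cite{Z15} is sharp.

\begin{corollary}\label{c1}
Let $X$ satisfy condition {\rm(A)}. Then $\lambda^*=p$ if and only if the
atoms of $X$ are affinely independent over $\mathbf Q$.
\end{corollary}

For example, if $X$ is uniform on $N\ge2$ generic real numbers, then
$\lambda^*=1-1/N$. Small atoms alone therefore give no improvement of the
exponent. For integer-valued $X$ satisfying (A), the exponent $p$ is sharp
only when $X$ has two values.

To verify Corollary~\ref{c1}, note that by Kronecker's theorem the characters
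$z\mapsto e^{itz}$ are dense in the dual group of $L$. Hence \eqref{adm},
with $W$ on $L\setminus\{0\}$, implies
$$
\lambda\int\big(1-\cos tu(z)\big)\,W\{dz\}\le
-\log\mathbf E\cos tu(\widetilde X)
$$
for every homomorphism $u\colon L\to\mathbf R$. Dividing by $t^2$, letting
$t\to0$ and using Fatou's lemma, we get
\begin{equation}\label{var}
\lambda\int u(z)^2\,W\{dz\}\le\mathbf E\,u(\widetilde X)^2.
\end{equation}
Suppose that the atoms are affinely independent. By (A) there are finitely
many of them, say $x_0,\ldots,x_r$. Each $z\in L$ is uniquely written as
$\sum_ju_j(z)x_j$ with integers $u_j(z)$ of sum zero. We have
$\sum_ju_j(z)^2\ge2$ for $z\ne0$, with equality when $z$ is a difference of two
atoms. Summing \eqref{var} over $u=u_0,\ldots,u_r$ gives $2\lambda\le2p$.

Suppose now that $\sum_jc_j=\sum_jc_jx_j=0$ for distinct atoms
$x_0,\ldots,x_r$ and integers $c_j$, not all zero. Put
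$$
v(t)=1-|f(t)|^2=\int(1-\cos tz)\,G\{dz\},
$$
and let $\theta_j\in[-\pi,\pi]$ be congruent to $t(x_j-x_0)$ modulo $2\pi$.
Since $G\{x_j-x_0\}>0$, we have $\max_j\theta_j^2\le Cv(t)$, with $C$
independent of $t$. The number $\sum_jc_j\theta_j$ lies in $2\pi\mathbf Z$, so
it vanishes when $v(t)$ is small. Taylor's formula then gives
$\big|\sum_jc_je^{itx_j}\big|\le C'v(t)$. After increasing $C'$, this holds
for all $t$. The signed measure $\mu=-\sum_{j\ne k}c_jc_kE_{x_j-x_k}$
satisfies
$$
\mu\{\mathbf R\}=\sum_jc_j^2>0,\qquad
\int(1-\cos tz)\,\mu\{dz\}=\Big|\sum_jc_je^{itx_j}\Big|^2.
$$
For small $\varepsilon>0$, the measure $V=G-(1-p)E_0+\varepsilon\mu$ on
$L\setminus\{0\}$ is non-negative, has mass greater than $p$, and satisfies
$$
\int(1-\cos tz)\,V\{dz\}\le v(t)+\tfrac12v(t)^2\le-2\log|f(t)|.
$$
Hence $\lambda^*>p$, which proves Corollary~\ref{c1}.

\begin{corollary}\label{c2}
{\rm(a)} If $X$ is uniform on $\{-1,0,1\}$, then
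$$
\lambda^*=\tfrac13+\tfrac34\log3=1.157\ldots
$$

{\rm(b)} If $X$ is uniform on $N\ge2$ consecutive integers, then
$$
2\log N-\log12\le\lambda^*\le2\log N.
$$

{\rm(c)} If $X$ is binomial with parameters $N\ge1$ and $\theta\in(0,1)$, then
$\lambda^*=2N\theta(1-\theta)$.
\end{corollary}

The uniform distribution on $\{1,\ldots,N\}$ and the symmetric binomial
distribution with $N^2$ trials have comparable variances and comparable
largest atoms. Their critical exponents are nevertheless $2\log N+O(1)$ and
$N^2/2$. In both cases $p<1$.

In all three parts $L=\mathbf Z$, and we write $V=\lambda W$. In (a),
inequality \eqref{var} gives $\int z^2\,V\{dz\}\le4/3$. Inequality \eqref{adm}
at $t=\pi$ shows that the odd integers have $V$-measure at most $\log3$. Since
$z^2\ge4$ for even $z\ne0$ and $z^2+3\ge4$ for odd $z$, we obtain
$4\lambda\le4/3+3\log3$. Equality holds for
$$
V=(\log3)E_1+\kappa E_2,\qquad\kappa=\tfrac13-\tfrac14\log3>0.
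$$
Let us check \eqref{adm} for this measure. With $w=1-\cos t\in[0,2]$ we have
$f(t)=1-2w/3$ and $\int(1-\cos tz)\,V\{dz\}=4w/3-2\kappa w^2$. The last
expression increases on $[0,2]$ to the value $2\log3$. On the other hand,
$-2\log|f(t)|$ is at least $4w/3$ for $w\le3/2$, and at least $2\log3$ for
$w\ge3/2$.

In (b), the mean of $\log|f|$ over $[0,2\pi]$ is $-\log N$, because the roots
of $1+x+\dots+x^{N-1}$ lie on the unit circle. Averaging the logarithm of
\eqref{adm} gives the upper bound. For the lower bound, consider
$$
\frac{N^2}{\sin^2Ny}-\frac1{\sin^2y}=\sum_{j=1}^{N-1}\frac1{\sin^2(y+\pi j/N)}.
$$
The right-hand side is even and convex for $|y|<\pi/N$, and equals $(N^2-1)/3$
at zero. The left-hand side is at least $3N^2/4$ for $\pi/N\le|y|\le\pi/2$.
Define $\rho\in(0,1)$ by $\rho(1-\rho)^{-2}=(N^2-1)/12$. Taking $y=t/2$, we
find that
$$
|f(t)|^{-2}\ge1+\frac{N^2-1}3\sin^2\frac t2
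=\frac{|1-\rho e^{it}|^2}{(1-\rho)^2}
=\exp\Big(\sum_{k=1}^\infty\frac{2\rho^k}k(1-\cos kt)\Big).
$$
Thus
$e^{\lambda^*}\ge(1-\rho)^{-2}=(1-\rho)^{-1}+(N^2-1)/12\ge N^2/12$.

In (c), the upper bound follows from \eqref{var}. It is attained at $W=E_1$,
since $|f(t)|^2=\big(1-2\theta(1-\theta)(1-\cos t)\big)^N$.

Theorem~\ref{t2} can also be applied with the two distributions interchanged.

\begin{corollary}\label{c3}
Let $X$ be integer-valued and non-degenerate. There are $\lambda,C>0$ such
that $Q(H^\lambda,0)\le C\,Q(F_a,0)$ for all $n$ and all real weights if and
only if\/ $\mathbf EX^2<\infty$ and $f$ has no real zeros.
\end{corollary}

After an affine change of $X$ we may assume that $L=\mathbf Z$. If the
inequality holds, Theorem~\ref{t2} gives a probability measure $W$ on
$\mathbf Z\setminus\{0\}$ with
$$
-\int\log|f(tz)|\,W\{dz\}\le\tfrac\lambda2(1-\cos t).
$$
Keeping one atom of $W$, we see that $f$ has no zeros and that
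$1-|f(t)|^2=O(t^2)$. The latter implies $\mathbf EX^2<\infty$. Conversely,
these two conditions give $|f(t)|^2\ge\exp\big(-\frac\lambda2(1-\cos t)\big)$
for large $\lambda$. Then \eqref{inv} yields
$Q(H^\lambda,0)\le\sum_xF_a\{x\}^2\le Q(F_a,0)$.

The freedom to use measures $\lambda W$ not dominated by $G$ also settles the
size of the factor in Corollary~2 of \cite{GZ22}, on which the applications in
\cite{GZ23} are based. Fix $\tau,\varepsilon>0$. For $z\ne0$, let $m(z)$ be
the least integer that is not smaller than $\tau/(\varepsilon|z|)$. That
corollary reads
$$
Q(F_a,\tau)\ll_d\lambda_d^{-1}\,Q(H^{\lambda_d},\varepsilon),\qquad
\lambda_d=\int_{z\ne0}m(z)^{-d}\,G\{dz\}.
$$
The following improvement uses only Lemma~\ref{l2} and does not require (A).

\begin{corollary}\label{c4}
For every non-degenerate $X$ and all $\tau,\varepsilon>0$,
\begin{align*}
Q(F_a,\tau)&\ll_dQ(H^{\lambda_2},\varepsilon)\le Q(H^{\lambda_d},\varepsilon)
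&&\text{if }d\ge2,\\
Q(F_a,\tau)&\ll\lambda_1^{-1/2}\,Q(H^{\lambda_1},\varepsilon)
&&\text{if }d=1.
\end{align*}
In the second bound, $\lambda_1^{-1/2}$ cannot be replaced by a function of
$\lambda_1$ which is of smaller order as $\lambda_1\to0$.
\end{corollary}

We have $1-\cos kx\le k^2(1-\cos x)$ for integers $k\ge1$. Therefore, for any
measurable function $k(z)$ with positive integer values,
$$
-2\log|f(t)|\ge\int(1-\cos tz)\,G\{dz\}
\ge\int_{z\ne0}\frac{1-\cos(t\,k(z)z)}{k(z)^2}\,G\{dz\}.
$$
The choice $k=m$ gives \eqref{adm} with $\lambda=\lambda_2$ and with $W$
concentrated on $\{|z|\ge\tau/\varepsilon\}$. The first bound follows from
Lemma~\ref{l2}. For $d=1$, let $k$ be the integer part of $\sqrt m$, and
replace $k^{-2}$ by the smaller quantity $m^{-1}$. Since
$\tau/(k(z)|z|)\le2\varepsilon\sqrt{m(z)}$, Lemma~\ref{l2} and a covering by
intervals of length $\varepsilon$ give
$$
Q(F_a,\tau)\ll Q(H^{\lambda_1},\varepsilon)\,\lambda_1^{-1}
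\int_{z\ne0}m(z)^{-1/2}\,G\{dz\}.
$$
The integral is at most $\lambda_1^{1/2}$ by the Cauchy--Schwarz inequality.
For sharpness, let $X$ be uniform on $\{0,1/N\}$, let
$\tau=\varepsilon=a_1=\dots=a_n=1$, and let $n\ge N^2$. Then
$\lambda_1=1/(2N)$, $Q(F_a,1)\asymp N/\sqrt n$ and
$Q(H^{\lambda_1},1)\asymp\sqrt{N/n}$. This proves Corollary~\ref{c4}. Note
that $\lambda_2$ is comparable to the censored second moment
$\mathbf E\min\{1,\varepsilon^2\widetilde X^2/\tau^2\}$, which already appears
in the bounds of \cite{EGZ13} under Diophantine conditions on the weights.

Let us describe the proof of Theorem~\ref{t2} and its relation to earlier
work. The comparison inequalities of \cite{KKS}, \cite{TV}, \cite{BVW},
\cite{EZ14} and \cite{GZ22} all go from a pointwise bound on $f$ to a bound on
concentration. We know of no earlier result deriving such a pointwise bound
from a comparison of concentration functions. We first use the minimax theorem
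to find weights modulo a large integer $q$ for which the sum with coefficients
$X_k$ has a larger non-trivial Fourier coefficient than any that the sum with
coefficients $Y_k$ has. On the real line this advantage is tiny, and may be
outweighed by the different spreads of the two sums. We therefore repeat the
weights at the scales $1,q,q^2,\ldots$\,. The advantage is gained at every
scale, while the difference of spreads is paid for only once.

Two devices are borrowed. The lower bound for a product of characteristic
functions along a geometric progression follows the idea used by Erd\H os
\cite{E39} for Bernoulli convolutions. Transcendental atoms are handled by
boxes of polynomials which are almost invariant under multiplication, as in
the example of Konyagin and \L aba \cite{KL} for sums of dilates.
\medskip

\noindent{\bf Proof of Theorem~\ref{t2}.}
Replacing $X$ by $\kappa(X-x_0)$ with $\kappa\ne0$ changes neither $Q(F_a,0)$
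nor the hypotheses. So we may assume that $X$ takes values in $L$, and we are
free to rescale it.
\smallskip

\emph{Step 1. Integer coordinates.}
Let $\mathcal K\subset\mathbf R$ be the field generated by $L$. Choose a
transcendence basis $y=(y_1,\ldots,y_s)$, $s\ge0$, of $\mathcal K$ over
$\mathbf Q$, and a basis $e_1,\ldots,e_D$ of $\mathcal K$ over $\mathbf Q(y)$.
Multiplication by each of the finitely many generators of $L$ is given by a
matrix over $\mathbf Q(y)$. Multiply $X$ by a common denominator of the entries
of these matrices. Then there is an integer $h\ge0$ such that, for all $z\in L$
and all $j$, the coordinates of $ze_j$ are polynomials in $y$ with integer
coefficients and of degree at most $h$ in each variable.

The numbers $y^\alpha e_j$, where $\alpha$ is a multi-index, are linearly
independent over $\mathbf Q$. For $J\ge1$, let $M_J$ be the additive group
generated by those with $0\le\alpha_1,\ldots,\alpha_s<J(h+1)$. Its rank is
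$KJ^s$, where $K=D(h+1)^s$. We identify $M_1$ with $\mathbf Z^K$. Put
$\Lambda_J=\{0,\ldots,J-1\}^s$ and $u_\beta=y^{(h+1)\beta}$. Then
\begin{equation}\label{box}
M_J=\bigoplus_{\beta\in\Lambda_J}u_\beta M_1,\qquad
zM_J\subset M_{J+1}\quad\text{for }z\in L.
\end{equation}

Let $\ell_\beta(x)$ be the coefficient of $u_\beta(y_1\cdots y_s)^he_1$ in
$x$. Define a homomorphism $\iota\colon L\to\mathbf Z^K$ by
$\langle\iota z,b\rangle=\ell_0(zb)$ for $b\in M_1$. All exponents occurring
in $zb$ lie between $0$ and $2h$. Hence, for $z\in L$ and $b\in M_1$,
\begin{equation}\label{orth}
\ell_{\beta'}(zu_\beta b)=
\begin{cases}\langle\iota z,b\rangle,&\beta'=\beta,\\
0,&\beta'\ne\beta.\end{cases}
\end{equation}
The map $\iota$ is injective. Indeed, if $z\ne0$, then $ze_1,\ldots,ze_D$ span
$\mathcal K$ over $\mathbf Q(y)$. So the $e_1$-coordinate of some $ze_j$
contains a monomial $y^\alpha$ with a non-zero coefficient. Then
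$\ell_0(zb)\ne0$ for $b=(y_1\cdots y_s)^hy^{-\alpha}e_j\in M_1$.

When $s=0$, the set $\Lambda_J$ has one element and $M_J=M_1$. When $X$ is
integer-valued, we simply take $K=1$, $M_1=\mathbf Z$ and $\iota z=z$.

Put $\Xi=\iota X$ and, for $x\in\mathbf R^K$ and $t\in\mathbf R$,
$$
\psi(x)=-\log\big|\mathbf E\,e^{2\pi i\langle\Xi,x\rangle}\big|,\qquad
\varphi(t)=-\log|g(2\pi t)|.
$$
These functions are even, have period $1$ in each variable, and are continuous
as maps into $[0,\infty]$. By the assumption on $Y$, there are atoms
$k_1,\ldots,k_r$ of $Y_1-Y_2$, possibly repeated, whose sum is $1$. We have
$|\sin\pi t|\le\sum_j|\sin\pi k_jt|$ and
$$
\varphi(t)\ge\tfrac12\big(1-|g(2\pi t)|^2\big)=\mathbf E\sin^2\pi t(Y_1-Y_2).
$$
Consequently there is $c_0\in(0,1]$ such that
\begin{equation}\label{phi}
\varphi(t)\ge c_0(1-\cos2\pi t),\qquad t\in\mathbf R.
\end{equation}

Let $\omega(\rho)=\sup_{|x|\le\rho}\psi(x)$. For small $\rho$ we have
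$\omega(\rho)\ll_K\mathbf E\min\{1,\rho|\Xi|\}$. For $q\ge2$, the sum
$\sum_{j\ge1}\min\{1,q^{-j}|\Xi|\}$ is $\ll\log(2+|\Xi|)$, and it tends to zero
as $q\to\infty$. By condition (A) and dominated convergence,
\begin{equation}\label{eps}
\varepsilon_q:=\sum_{j=1}^\infty\omega(q^{-j})\to0\quad\text{as }q\to\infty.
\end{equation}

\emph{Step 2. Weights modulo $q$.}
For odd $q\ge3$, let $\Pi_q=\{b\in\mathbf Z^K:|b|<q/2\}$. This is a complete
system of residues modulo $q$. Put
$$
\psi_q(b)=\varepsilon_q+\sup_{|x|\le1/q}\psi(b/q+x),\qquad b\in\Pi_q.
$$
We claim that there are an odd $q\ge3$ and vectors
$b_1,\ldots,b_N\in\Pi_q$, not necessarily distinct, such that
\begin{equation}\label{gap}
\sum_{j=1}^N\psi_q(b_j)<\min_{z\in\Pi_q\setminus\{0\}}
\sum_{j=1}^N\varphi\big(\langle z,b_j\rangle/q\big).
\end{equation}

Assume the contrary, and put $\varphi_q=\min\{\varphi,q\}$. For large $q$, the
set $\Pi_q'=\{b\in\Pi_q:\psi_q(b)<\infty\}$ contains zero. Every probability
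vector $\sigma$ on $\Pi_q'$ with rational entries satisfies
$$
\min_{z\in\Pi_q\setminus\{0\}}\sum_{b\in\Pi_q'}\sigma_b
\Big(\varphi_q\big(\langle z,b\rangle/q\big)-\psi_q(b)\Big)\le0,
$$
since otherwise clearing denominators would give \eqref{gap}. By continuity,
this holds for all probability vectors $\sigma$. The minimax theorem for
finite matrix games now gives a probability measure $W_q$ on
$\Pi_q\setminus\{0\}$ with
\begin{equation}\label{Wq}
\int\varphi_q\big(\langle z,b\rangle/q\big)\,W_q\{dz\}\le\psi_q(b)
\end{equation}
for all $b\in\Pi_q'$. For the other $b\in\Pi_q$ this inequality is trivial.

We show that no mass of $W_q$ escapes to infinity. Fix $0<\rho<1/2$ and a
coordinate $\nu\in\{1,\ldots,K\}$. Let $k$ be the integer part of $\rho q$. If
$1/\rho\le|z_\nu|<q/2$, then
$$
\frac1{2k+1}\sum_{|j|\le k}\cos\frac{2\pi jz_\nu}q
\le\frac1{(2k+1)|\sin(\pi z_\nu/q)|}\le\frac1{2\rho|z_\nu|}\le\frac12.
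$$
Average \eqref{Wq} over the vectors $b$ whose $\nu$th coordinate is $j$,
$|j|\le k$, and whose other coordinates vanish. Since $\varphi_q$ also
satisfies \eqref{phi}, we obtain
$$
\frac{c_0}2\,W_q\big\{|z_\nu|\ge1/\rho\big\}\le\omega(\rho+1/q)+\varepsilon_q.
$$
Together with \eqref{eps}, this gives
$\lim_{\rho\to0}\limsup_{q\to\infty}W_q\{|z|\ge1/\rho\}=0$. Hence a
subsequence of $W_q$ converges pointwise to a probability measure $W$ on
$\mathbf Z^K\setminus\{0\}$. Given $x\in[-1/2,1/2]^K$, choose
$b=b(q)\in\Pi_q$ with $b/q\to x$. Then $\psi_q(b)\to\psi(x)$, and Fatou's
lemma applied to \eqref{Wq} yields
\begin{equation}\label{lim}
\int\varphi\big(\langle z,x\rangle\big)\,W\{dz\}\le\psi(x).
\end{equation}
By periodicity, this holds for all $x\in\mathbf R^K$.

If $z\notin\iota L$, some character of $\mathbf Z^K$ is trivial on $\iota L$
but not at $z$. For the corresponding $x$ we have $\psi(x)=0$, while
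$\varphi(\langle z,x\rangle)>0$ by \eqref{phi}. Thus $W$ is concentrated on
$\iota L\setminus\{0\}$. Next, for $t\in\mathbf R$, the character
$\iota z\mapsto e^{itz}$ of $\iota L$ extends to $\mathbf Z^K$. So there is
$x$ with $e^{2\pi i\langle\iota z,x\rangle}=e^{itz}$ for all $z\in L$. For
this $x$, inequality \eqref{lim} is exactly \eqref{dom} for the image of $W$
under $\iota^{-1}$. This contradicts the hypothesis of the theorem and proves
\eqref{gap}.

Replace the list $b_1,\ldots,b_N$ by $m$ copies of
$b_1,-b_1,\ldots,b_N,-b_N$. Both sides of \eqref{gap} are multiplied by $2m$.
Taking $m$ large and renaming, we obtain a list $b_1,\ldots,b_N$ which
consists of pairs of opposite vectors and satisfies
\begin{equation}\label{gam}
\gamma:=\sum_{z\in\Pi_q\setminus\{0\}}\ \prod_{j=1}^N
\big|g\big(2\pi\langle z,b_j\rangle/q\big)\big|<e^{-\Psi},
\qquad\Psi:=\sum_{j=1}^N\psi_q(b_j)<\infty.
\end{equation}
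From now on $q$ and this list are fixed. For positive integers $J$ and $R$,
let $a$ consist of the $n=NRJ^s$ real numbers
\begin{equation}\label{wts}
q^ku_\beta b_j,\qquad0\le k<R,\quad\beta\in\Lambda_J,\quad1\le j\le N.
\end{equation}
Here $b_j$ is regarded as an element of $M_1\subset\mathbf R$. If $X$ is
integer-valued, these numbers are integers.
\smallskip

\emph{Step 3. An upper bound for $Q(U_a,0)$.}
Let $Z=\sum_{j=1}^NY_jb_j\in M_1$. By Fourier inversion on $M_1/qM_1$, every
residue class contains $Z$ with probability at most $q^{-K}(1+\gamma)$. The
distribution $U_a$ is that of
$$
\sum_{\beta\in\Lambda_J}u_\beta\sum_{k=0}^{R-1}q^kZ_{\beta,k},
$$
where the $Z_{\beta,k}$ are independent copies of $Z$. By \eqref{box}, the
value of this sum determines each inner sum. The value of an inner sum,
together with $Z_{\beta,0},\ldots,Z_{\beta,k-1}$, determines $Z_{\beta,k}$
modulo $q$. Successive conditioning gives
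\begin{equation}\label{up}
Q(U_a,0)\le\big(q^{-K}(1+\gamma)\big)^{RJ^s}.
\end{equation}

\emph{Step 4. A lower bound for $Q(F_a,0)$.}
Choose $T$ so large that $\eta=\mathbf P(|\Xi|>T)<e^{-\Psi}$. Let $\Omega$ be
the event that $|\iota X_k|\le T$ for all $k\le n$, and put
$$
\Phi(x)=\mathbf E\big[e^{2\pi i\langle\Xi,x\rangle};\,|\Xi|\le T\big].
$$
Then $|\Phi(x)|\ge e^{-\psi(x)}-\eta$, so that
\begin{equation}\label{tr}
|\Phi(x)|\ge(1-\eta e^\Psi)\,e^{-\psi(x)}\quad\text{whenever }\psi(x)\le\Psi.
\end{equation}
By \eqref{box}, all summands of $S_a$ lie in $M=M_{J+1}$. Therefore
\begin{equation}\label{four}
\mathbf P\big(\Omega,\ S_a\in q^RM\big)
=q^{-RK(J+1)^s}\sum_\chi\mathbf E\big[\chi(S_a);\,\Omega\big],
\end{equation}
where $\chi$ runs over the characters of $M/q^RM$. Every term is non-negative,
because the weights come in opposite pairs. We keep only the characters
$$
\chi(x)=\exp\Big(2\pi i\sum_{\beta\in\Lambda_J}\theta(I_\beta)\,
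\ell_\beta(x)\Big),\qquad\theta(I)=\sum_{l\in I}q^{-l},
$$
where the $I_\beta$ are arbitrary subsets of $\{1,\ldots,R\}$. Different
families $(I_\beta)$ give different characters. For each of them,
\eqref{orth} shows that
\begin{equation}\label{prod}
\mathbf E\big[\chi(S_a);\,\Omega\big]
=\prod_{\beta\in\Lambda_J}\prod_{k=0}^{R-1}\prod_{j=1}^N
\big|\Phi\big(q^k\theta(I_\beta)\,b_j\big)\big|.
\end{equation}

Fix $I$, $k$ and $j$. Modulo $\mathbf Z^K$, the point $x=q^k\theta(I)\,b_j$
equals $\sum_{l\in I,\,l>k}q^{k-l}b_j$. Since $|b_j|<q/2$, we have
$$
\sum_{l\ge k+r}q^{k-l}|b_j|\le q^{1-r},\qquad r\ge2.
$$
If $I$ has no element greater than $k$, then $\psi(x)=0$. Otherwise let $k+r$
be the least such element. Then
$$
\psi(x)\le\psi_q(b_j)-\varepsilon_q\quad\text{if }r=1,\qquad
\psi(x)\le\omega(q^{1-r})\quad\text{if }r\ge2.
$$
In every case $\psi(x)\le\Psi$. Group the indices $k$ according to the element
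$k+r$ of $I$. Within a group each value of $r$ occurs at most once, so the
definition of $\varepsilon_q$ gives
$$
\sum_{k=0}^{R-1}\sum_{j=1}^N\psi\big(q^k\theta(I)\,b_j\big)\le\Psi\cdot\#I.
$$
We insert this bound and \eqref{tr} into \eqref{prod} and sum over the
families $(I_\beta)$. Since $\sum_Ie^{-\Psi\cdot\#I}=(1+e^{-\Psi})^R$, the sum
over $\chi$ in \eqref{four} is at least
$\big((1+e^{-\Psi})(1-\eta e^\Psi)^N\big)^{RJ^s}$.

On $\Omega$ we have $S_a=\sum_{k<R}q^k\zeta_k$, where all $\zeta_k$ lie in a
finite subset of $M$ that does not depend on $R$. So the coordinates of
$q^{-R}S_a$ are bounded uniformly in $R$. Hence, on $\Omega$, the sum $S_a$
takes at most $C_1$ values in $q^RM$, with $C_1$ independent of $R$. It
follows that
\begin{equation}\label{low}
Q(F_a,0)\ge C_1^{-1}\,q^{-RK(J+1)^s}
\big((1+e^{-\Psi})(1-\eta e^\Psi)^N\big)^{RJ^s}.
\end{equation}

Dividing \eqref{low} by \eqref{up} and recalling that $RJ^s=n/N$, we get
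$$
\frac{Q(F_a,0)}{Q(U_a,0)}\ge\frac{\Delta^{n/N}}{C_1},\qquad
\Delta=\frac{1+e^{-\Psi}}{1+\gamma}\,(1-\eta e^\Psi)^N\,
q^{-K((1+1/J)^s-1)}.
$$
The first factor in $\Delta$ exceeds $1$ by \eqref{gam}, and it does not
depend on $T$ or $J$. The other two factors tend to $1$ as $T,J\to\infty$. Fix
$T$ and $J$ so that $\Delta>1$. For all large $R$, the weights \eqref{wts}
have the required property with $\delta=(\log\Delta)/(2N)$. $\square$
\medskip

\noindent{\bf Proof of Theorem~\ref{t1}.}
Take $g$ as in \eqref{poi}. Then $U_a=H^\lambda$, condition \eqref{dom}
becomes \eqref{adm}, and $Y$ satisfies the assumptions of Lemma~\ref{l2} and
Theorem~\ref{t2}. The inequality $-2\log|f|\ge1-|f|^2$ shows that \eqref{adm}
holds with $\lambda W=G-(1-p)E_0$. Hence $\lambda^*\ge p$.

For $0<\lambda<\lambda^*$, Lemma~\ref{l2} gives $Q(F_a,0)\le H^\lambda\{0\}$
for all $a$. When $n=1$ and $a_1=1$, the left-hand side is positive, while
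$H^\lambda\{0\}\to0$ as $\lambda\to\infty$. Thus $\lambda^*<\infty$. Since
$H^\lambda\{0\}$ is continuous in $\lambda$, the same inequality holds for all
$a$ at $\lambda=\lambda^*$. By Theorem~\ref{t2}, some probability measure
$W^*$ on $L\setminus\{0\}$ therefore satisfies \eqref{adm} with
$\lambda=\lambda^*$. It satisfies \eqref{adm} for all smaller $\lambda$ as
well, and (i) follows from Lemma~\ref{l2}.

Let $\lambda>\lambda^*$. Theorem~\ref{t2} gives $\delta>0$ and, for infinitely
many $n$, weights with $Q(F_a,0)\ge e^{2\delta n}Q(H^\lambda,0)$. Multiplying
these weights by a positive integer $m$ leaves $Q(F_a,0)$ unchanged and turns
the integral in (ii) into
$$
\int Q\big(H^\lambda,\tau(m|z|)^{-1}\big)\,W\{dz\}.
$$
Concentration functions are right-continuous at zero, so this integral tends
to $Q(H^\lambda,0)>0$ as $m\to\infty$. For large $m$ it is at most
$e^{\delta n}Q(H^\lambda,0)$, which proves (ii). $\square$
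\medskip

Some restriction such as (A) is needed. Let $X$ be zero with a small
probability $\theta$ and standard normal otherwise. For non-zero weights,
$Q(F_a,0)=\theta^n$. On the other hand,
$Q(H^\lambda,0)\ge\mathbf P(Y=0)^n$, and $\mathbf P(Y=0)\asymp\lambda^{-1/2}$
for $\lambda\ge1$. So $Q(F_a,0)\le Q(H^\lambda,0)$ holds with $\lambda$ of
order $\theta^{-2}$. But $f\ge\theta$, and averaging over $t$ shows that
\eqref{adm} forces $\lambda\le2\log(1/\theta)$ for every probability measure
$W$ on $\mathbf R\setminus\{0\}$. We do not know whether Theorems~\ref{t1}
and~\ref{t2} extend to all non-degenerate discrete~$X$.

\end{document}
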